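# Inferring the Value of Optimal Matching with Continuous Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how precisely a randomized experiment reveals the best outcome attainable by regrouping a population. Teams have $k\ge2$ positions, each person has $d\ge2$ continuous traits with a known smooth distribution on a ball-shaped domain, and $n$ randomly formed teams are observed. The outcome is bounded and its regression function is Hölder of known order $\beta>2$. The optimal matching is assumed to be regular: its maps and shadow prices are correspondingly smooth, and departures from it cause quadratic losses. Under these conditions the minimax error for the maximal mean outcome is $n^{-r}$ up to logarithmic factors, where

$$r=\min\left\{\frac{\beta}{2\beta+(k-1)d},\ \frac{4(\beta-1)}{4\beta+(2k-1)d},\ \frac{\beta(\beta-1)}{2\beta+kd}\right\}.$$

Each term is the smallest on some interval of values of $\beta$. Above an explicit smoothness threshold, which is less than 4 for every $d$ and $k$, a bias-corrected estimator gives two-sided normal confidence intervals with uniformly exact asymptotic coverage, provided the conditional variance is bounded below. The exponent is the same for pairs of roommates with a symmetric outcome function. It also governs the maximal quantile, when the conditional distribution function satisfies the same regularity conditions and has a density bounded above and below.

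## 1 Introduction

A planner who decides who lives or works with whom can change outcomes without buying new inputs. Before doing so, she will want to know how much can be gained. Bhattacharya (2006, 2009) showed how to answer this question from a random assignment when people fall into a few types. The problem is then a linear program, and only its finitely many vertices matter. But the traits on which people are matched, such as test scores, are usually continuous, and there are several of them. Coarse categories give up part of the gain, while fine categories leave too few observations in each cell. Bhattacharya identified this trade-off and left the continuous problem open.

Continuity creates two difficulties. An optimal matching typically occupies a null set among all possible teams, so the experiment contains no team that the planner would form. There is also a continuum of nearly optimal matchings, so error in the estimated solution affects the estimated value. This paper determines the resulting rate of convergence when the optimal matching is regular.

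### 1.1 Allocation problems

A team has $k\ge2$ positions, and position $j$ is filled from population $j$. Each person has $d\ge2$ traits. Each population has a known, smooth, positive density on a compact set smoothly diffeomorphic to a closed ball. A smooth relabelling of traits turns such a distribution into the uniform distribution $\nu$ on the closed unit ball $\Omega\subset\mathbb R^d$ (Moser (1965), Dacorogna and Moser (1990)). Relabelling changes only the constants in the assumptions below, so I work with $\nu$ throughout.

**Social objectives:** An allocation is a probability measure on $\Omega^k$ whose $k$ marginals equal $\nu$. Let $\Pi$ be the set of allocations, and let $g(x)$ be the mean outcome of a team with traits $x=(x_1,\dots,x_k)$. The first parameter of interest is

$$V(g)=\max_{\pi\in\Pi}\int g\,d\pi. \tag{1}$$

The second is the largest attainable value of a given quantile of the outcome.

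**The sample problem:** The planner observes $n$ independent copies of $(Y,X)$, where $X\sim\nu^{\otimes k}$, $Y\in[0,1]$ and $E(Y\mid X)=g(X)$. Define

$$r_1=\frac{\beta}{2\beta+(k-1)d},\qquad r_2=\frac{4(\beta-1)}{4\beta+(2k-1)d},\qquad r_3=\frac{\beta(\beta-1)}{2\beta+kd}, \tag{2}$$

and $r=\min\{r_1,r_2,r_3\}$. The main result, Proposition 3, shows that $r$ is the minimax exponent for $V(g)$ when $\beta>2$ and $g$ satisfies Assumption R of section 3.

### 1.2 Examples

**Example 1 (roommates):** A college pairs students on the basis of several admission scores. Here $k=2$, both positions draw on one population, and $g$ is symmetric. Only symmetric allocations are meaningful. Symmetrizing an allocation preserves its value, so (1) is the college's maximum.

**Example 2 (teams with roles):** An agency assigns job seekers to caseworkers, or a hospital forms teams of a surgeon, an anesthetist and a nurse. The populations differ and $g$ need not be symmetric.

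### 1.3 Discussion

Four qualifications apply to the results.

First, Assumption R requires a unique and smooth optimal matching. It excludes exact ties, such as those produced by an additive $g$. For pairs and noninteger $\beta$, it holds on entire Hölder neighborhoods of smooth regular models (Proposition 1).

Second, the marginals and the smoothness constants are known. The estimator uses a search over a finite net, and I make no claim about its computational cost.

Third, the restriction $d\ge2$ is substantive. With one trait, a regular matching is monotone and cannot be perturbed continuously.

Fourth, the lower bound is proved for symmetric $g$ when $k=2$. For $k\ge3$ it uses outcome functions that distinguish the roles.

### 1.4 Plan of the paper

Section 2 discusses earlier work. Section 3 states the assumptions and expands the maximum value around a pilot estimate. Section 4 gives the minimax rate, the estimator and the confidence intervals. Section 5 treats quantiles, and section 6 concludes. The appendix contains the longer proofs.

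## 2 Related Literature and Contributions

The question and its two objectives come from Bhattacharya (2006, 2009). Graham, Imbens and Ridder (2014) allow continuous scalar inputs and estimate the effects of specified reallocations. Two papers treat optimal transport with an estimated cost. Hundrieser, Mordant, Weitkamp and Munk (2024) derive limit laws for the value when the cost estimator has a weak limit in the uniform norm, which nonparametric regression estimators generally lack. Hazard and Kitagawa (2025) bound the regret of an entropy-regularized matching rule. Neither paper determines the minimax rate for the value.

The closest analytical work is Peyré, Poon and Tron (2026). For two marginals and costs of Hölder order above three, they prove that the transport value is twice differentiable in the cost and compute its Hessian. The bilinear form in section 3.3 is a version of that Hessian, and Proposition 1 is a variant of their perturbation result without loss of derivatives. The statistical problem requires a third-order expansion with a sharp remainder for every $\beta>2$. Proposition 2 supplies one for any team size. Its proof uses the variational principle, known as Wigner's $2n+1$ rule, that a first-order correction to an optimizer determines the optimal value to third order.

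The closest statistical work is Chen and Gao (2026), who study integrals of a regression function over submanifolds. Their rate for a $d$-dimensional submanifold of a $kd$-dimensional space is $n^{-r_1}$. This is the natural benchmark for a planner who is told the optimal matching. I find the smoothness threshold at which the benchmark becomes attainable without that information, and the exact exponent below the threshold. To my knowledge these results are new, even for pairs.

Several tools are borrowed. Multiscale estimation of quadratic and cubic terms goes back to Bickel and Ritov (1988) and Kerkyacharian and Picard (1996), and was developed further by Robins, Li, Tchetgen and van der Vaart (2008). The lower bounds use random signs, as in Birgé and Massart (1995), and moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The third rate is an estimation error raised to a smoothness index, a form familiar from Koltchinskii and Zhilova (2021). What allows these tools to be used here is a family of matching problems with closed-form solutions, constructed in the appendix.

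## 3 Mean Maximization: Set-up

Write $\|f\|_0$ for the supremum norm and $[f]_\gamma$ for a Hölder seminorm. For $s>0$, $\|f\|_s$ is the Hölder norm in which derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the distribution within the stated class. Throughout, $\beta>2$ and $n$ is sufficiently large.

### 3.1 Regular solutions

**Assumption R.** There are functions $v_1,\dots,v_k$ on $\Omega$ and $\nu$-preserving diffeomorphisms $S_2,\dots,S_k$ of $\Omega$ such that $\|g\|_\beta$, $\|v_j\|_\beta$ and $\|S_j\|_{\beta-1}$ are at most $L$. With $Ty=(y,S_2y,\dots,S_ky)$ and $H(x)=\sum_jv_j(x_j)-g(x)$,

$$H(Ty)=0,\qquad H(x)\ge L^{-1}\sum_{j\ge2}|x_j-S_jx_1|^2\qquad(y\in\Omega,\ x\in\Omega^k). \tag{3}$$

Let $\mathcal G(\beta,L)$ be the set of such $g$. The $v_j$ are shadow prices. Integrating (3) shows that the image of $\nu$ under $T$ is the unique optimal allocation, and that

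$$V(g)=\sum_j\int v_j\,d\nu=\int g(Ty)\,d\nu(y).$$

Since $|\det DS_j|=1$, the inverses of the $S_j$ are also uniformly Lipschitz.

For example, take $k=2$, a nonsingular bilinear outcome function, and smooth positive densities on smooth uniformly convex sets. Then R holds with smooth prices and maps, by Caffarelli (1996) and Urbas (1997). The property survives unrestricted small perturbations of the outcome function.

**Proposition 1** *(stability of regularity) Let $k=2$ and let $\beta>2$ be noninteger. Suppose $g_0$ satisfies R, and that $g_0$, its prices and its map are $C^\infty$. Then $\{g:\|g-g_0\|_\beta\le\epsilon\}\subset\mathcal G(\beta,L)$ for some $\epsilon>0$ and $L<\infty$.*

**Proof.** Appendix ∎

### 3.2 The pilot estimate

I use a smoother that is valid up to the boundary. Let $E$ be $\Omega$ or $\Omega^k$. Fix a smooth probability density $\varpi$ supported in the interior of $E$, and a $\varpi$-orthonormal basis $(p_i)$ of the polynomials of degree at most $\lceil\beta\rceil$. For $0<b\le1$ put

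$$K_bf(x)=\int\sum_ip_i(x)p_i(u)\,f(x+b(u-x))\,\varpi(u)\,du.$$

This operator reproduces those polynomials. Its kernel $K_b(x,x')$, taken with respect to the uniform probability on $E$, vanishes unless $|x-x'|\lesssim b$. The kernel's derivatives of order $l$ are $O(b^{-\dim E-l})$. Subtracting a Taylor polynomial gives, for $0\le s\le\beta$,

$$\|\nabla^l(K_bf-f)\|_0\lesssim b^{s-l}\|f\|_s\quad(l<s),\qquad \|\nabla^lK_bf\|_0\lesssim b^{s-l}\|f\|_s\quad(l\ge s). \tag{4}$$

Split the sample into parts $0,1,2,3$, each of size $N=\lfloor n/4\rfloor$, and set

$$h=(\log n/n)^{1/(2\beta+kd)},\qquad \eta=h^{\beta-1},\qquad \gamma=\min\{\beta-2,\,2/3\}.$$

By (4) and Bernstein's inequality on a fine grid, the average of $YK_h(\cdot,X)$ over part 0 is uniformly within $O(h^\beta)$ of $g$, with probability at least $1-1/n$. Fix a finite $h^\beta$-net of $\mathcal G(\beta,L)$ in the supremum norm, together with prices and maps for each member. Let $\hat g$ be the member closest to that average, and put $\delta=g-\hat g$. Since $\|\delta\|_\beta\le2L$, interpolation gives, on the same event,

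$$\|\delta\|_s\lesssim h^{\beta-s},\qquad 0\le s\le\beta. \tag{5}$$

In the expansion and the estimator below, $S_j,T,v_j,H$ are those of $\hat g$. They are therefore known.

### 3.3 Expansion of the maximum value

Let $\partial$ denote differentiation with respect to $(x_2,\dots,x_k)$, and let $DS$ be block diagonal with blocks $DS_2,\dots,DS_k$. Define

$$A=DS'\,(\partial^2H\circ T)\,DS,\qquad A_0=K_hA,\qquad J=K_h(DS).$$

By (3), $\partial H\circ T=0$ and $A$ is uniformly positive definite. Both facts hold in the interior and extend to the boundary by continuity. Also $\|A\|_{\beta-2}+\|DS\|_{\beta-2}\lesssim1$. Hence (4) gives

$$\|A_0-A\|_0+\|J-DS\|_0\lesssim h^{\beta-2},\qquad \|\nabla^lA_0\|_0+\|\nabla^lJ\|_0\lesssim h^{\gamma-l}\quad(l\ge1). \tag{6}$$

In particular, $A_0$ is uniformly positive definite and $\|A_0\|_\gamma\lesssim1$.

For $f\in C^2(\Omega^k)$ let $a=a[f]=J'(\partial f\circ T)$. Let $w=w[f]=(w_2,\dots,w_k)$ be the mean-zero solution of

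$$\int\nabla\phi\cdot A_0^{-1}(a-\nabla w)\,d\nu=0\quad\text{for all }\phi\in H^1(\Omega;\mathbb R^{k-1}), \tag{7}$$

where gradients are stacked. Put

$$\xi[f]=A_0^{-1}(a[f]-\nabla w[f]),\qquad M[f]=DS'(\partial^2f\circ T)DS-\operatorname{diag}(\nabla^2w_j[f]).$$

Equation (7) says that each block $\xi_j$ is divergence free and tangent to the boundary. Thus $\xi[f]$ is an infinitesimal rematching that respects the marginals, and $w[f]$ is the accompanying change in prices. Finally, define

$$\begin{aligned}
\Lambda_1(f)&=\int f\circ T\,d\nu,\\
\Lambda_2(f_1,f_2)&=\int\xi[f_1]\cdot\Big(DS'(\partial f_2\circ T)-\tfrac12A\,\xi[f_2]\Big)d\nu,\\
\Lambda_3(f_1,f_2,f_3)&=\tfrac12\int\xi[f_1]'M[f_3]\,\xi[f_2]\,d\nu.
\end{aligned}$$

**Proposition 2** *(third-order expansion) If $\hat g\in\mathcal G(\beta,L)$ and (5) holds, then*

$$V(g)=V(\hat g)+\Lambda_1(\delta)+\Lambda_2(\delta,\delta)+\Lambda_3(\delta,\delta,\delta)+O\big(\eta^{2+\gamma}+\eta^4/h^2\big).$$

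**Proof.** Appendix ∎

The first two terms give the true value of the pilot's matching. The next two measure what that matching leaves unrealized.

## 4 Mean Maximization: Asymptotic Properties

### 4.1 The minimax rate

Let

$$R_n=\inf_{\tilde V}\ \sup E|\tilde V-V(g)|,$$

where the infimum is over all estimators and the supremum is over the distributions of section 1.1 with $g\in\mathcal G(\beta,L)$. Let $\beta_1$ and $\beta_2$ be the roots above 2 of

$$(\beta_1-2)\big(4\beta_1+(2k-1)d\big)=2d,\qquad(\beta_2-2)\big(4\beta_2+(2k-3)d\big)=2d.$$

Then $2<\beta_1<\beta_2<2+2/(2k-3)\le4$. Cross-multiplication in (2) shows that $r_3<r_2$ exactly when $\beta<\beta_1$, and $r_2<r_1$ exactly when $\beta<\beta_2$.

**Proposition 3** *(main result) Let $d,k\ge2$, $\beta>2$ and $L\ge L_0(\beta,d,k)$. Then*

$$n^{-r}(\log n)^{-\beta}\lesssim R_n\lesssim n^{-r}(\log n)^4,\qquad
r=\begin{cases}r_3,&2<\beta\le\beta_1,\\ r_2,&\beta_1\le\beta\le\beta_2,\\ r_1,&\beta\ge\beta_2.\end{cases}$$

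*If $\beta>\beta_2$, then $R_n\asymp n^{-r_1}$. For $k=2$, the same statements hold when $g$ is required to be symmetric.*

The upper bounds are proved in section 4.2 and the lower bounds in the appendix.

**Corollary 1** *For $k=2$ and noninteger $\beta>2$, the same rates hold over every sufficiently small fixed $\|\cdot\|_\beta$-ball around $g_0(x)=\frac12-\frac1{16}|x_1-x_2|^2$.*

**Proof.** Proposition 1 gives the upper bounds. The functions used in the lower bounds are within $O(\epsilon)$ of $g_0$, where $\epsilon$ is an arbitrarily small constant. ∎

Thus all three regimes occur in an ordinary Hölder ball, with no separate assumption about the solution.

### 4.2 Estimating the maximum value

For a bandwidth $b$, let $W(x)=\int K_b(Ty,x)\,d\nu(y)$. Let $\hat\Lambda_1$ be the average over part 1 of

$$U=(Y-\hat g(X))\,W(X).$$

The nonlinear terms need several bandwidths. For integers $s\ge0$ put

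$$b_s=2^{-s}h,\qquad\rho_s=2^{s(\beta+kd/2)},\qquad\kappa_0=K_h,\qquad\kappa_s=K_{b_s}-K_{b_{s-1}}\quad(s\ge1).$$

Let $\hat\delta^{(i)}_s$ be the average over part $i$ of $(Y-\hat g(X))\kappa_s(\cdot,X)$. Given the pilot, it is unbiased for $\delta_s=\kappa_s\delta$. For $q=2,3$ define

$$I_q=\Big\{(s_1,\dots,s_q):\ \rho_{s_1}\cdots\rho_{s_q}\,\big(\min_ib_{s_i}\big)^{d/2}\le1\Big\},\qquad
\hat\Lambda_q=\sum_{\mathbf s\in I_q}\Lambda_q\big(\hat\delta^{(1)}_{s_1},\dots,\hat\delta^{(q)}_{s_q}\big).$$

This rule keeps a term when the bound on its sampling error is below the bound on its size. The estimator is

$$\hat V=V(\hat g)+\hat\Lambda_1+\hat\Lambda_2+\hat\Lambda_3. \tag{8}$$

Write $e_i=(2\beta+kd)r_i$, and put

$$e_*=\min\big\{e_2,\ e_3,\ (1-2/\beta)e_1+(2/\beta)e_3\big\}.$$

Then $e_*\ge\min_ie_i$. Moreover, $e_*>e_1$ when $\beta>\beta_2$.

**Proposition 4** *(error after correction) Conditionally on any pilot satisfying (5),*

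$$E\big|\hat V-V(g)-\big(\hat\Lambda_1-\Lambda_1(\delta)\big)\big|\lesssim h^{e_*}(\log n)^3.$$

**Proof.** Appendix ∎

**Proof of the upper bounds in Proposition 3.** By (4), the conditional bias of $\hat\Lambda_1$ is $O(b^\beta)$. The weight $W$ integrates to one, is $O(b^{-(k-1)d})$, and is supported on a set of measure $O(b^{(k-1)d})$. Using Cauchy–Schwarz for the lower bound,

$$EW(X)^2\asymp b^{-(k-1)d}. \tag{9}$$

With $b=n^{-1/(2\beta+(k-1)d)}$, the expected error of $\hat\Lambda_1$ is therefore $O(n^{-r_1})$. Truncate $\hat V$ to $[0,1]$, so that failure of (5) costs at most $1/n$. Proposition 4 gives $R_n\lesssim n^{-r_1}+h^{e_*}(\log n)^3$, which implies both upper bounds. ∎

### 4.3 Confidence intervals

Let $\hat\sigma^2$ be the sample variance of $U$ in part 1, divided by $N$.

**Proposition 5** *(two-sided intervals) Let $\beta>\beta_2$. Take $b=n^{-1/(2\beta+(k-1)d)}/\ell_n$, where $\ell_n\to\infty$ and $\ell_n\le\log n$. Consider distributions with $g\in\mathcal G(\beta,L)$ and with $\operatorname{Var}(Y\mid X)$ bounded below by a fixed positive constant. Uniformly over these distributions,*

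$$\frac{\hat V-V(g)}{\hat\sigma}\xrightarrow{d}N(0,1).$$

*Hence $\hat V\pm z_{1-\alpha/2}\hat\sigma$ has coverage tending uniformly to $1-\alpha$. Its length is $O_p\big(n^{-r_1}\ell_n^{(k-1)d/2}\big)$.*

**Proof.** Condition on a pilot satisfying (5). By (9) and the variance assumption, $\operatorname{Var}U\asymp b^{-(k-1)d}$. Consequently

$$\frac{\sup|U|^2}{N\operatorname{Var}U}\lesssim\frac1{nb^{(k-1)d}}\to0.$$

The Berry–Esseen inequality gives uniform normality of the centered and standardized average. Chebyshev's inequality gives $N\hat\sigma^2/\operatorname{Var}U\to1$ uniformly in probability. The standard error has order $n^{-r_1}\ell_n^{(k-1)d/2}$. Both the bias $O(b^\beta)$ and the error in Proposition 4 are $o(n^{-r_1})$. ∎

**Remark 1** One could simply evaluate the pilot's matching on fresh data, omitting $\hat\Lambda_2$ and $\hat\Lambda_3$. The omitted terms are $O(\eta^2)$. For pairs, this bound is negligible only if $\beta>1+\sqrt{1+d}$. With the corrections, $\beta\ge4$ suffices in every dimension.

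### 4.4 The three obstructions

The following description is informal. The proofs are in the appendix.

The first obstruction is a thin ridge along the optimal matching. It changes the value without changing the solution, and few sampled teams fall on it.

The second consists of many small regions in which it pays to rotate partners slightly. The gain is positive for either direction of rotation. Choosing the directions at random makes the perturbation hard to detect.

The third combines the two. At the resolution of the experiment, the best partner is uncertain by a distance of about $\eta$. A $\beta$-smooth outcome function can oscillate over that distance with amplitude about $\eta^\beta$. The data cannot reveal whether optimal teams lie on the crests or in the troughs, even if the oscillation itself is known.

## 5 Quantiles

Fix $\tau\in(0,1)$. Let $q^*$ be the supremum over allocations of the $\tau$-quantile of $Y$. For individual outcomes, take $Y$ to be the outcome of a randomly chosen team member. Put $g_u(x)=\Pr(Y>u\mid X=x)$, and fix a compact interval $I\subset(0,1)$ with $\tau$ in its interior.

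**Assumption Q.** The conditional density of $Y$ on $[0,1]$ lies between $1/L$ and $L$. In addition, $q^*\in I$ and $g_u\in\mathcal G(\beta,L)$ for every $u\in I$.

**Proposition 6** *(maximal quantile) Let $d,k\ge2$, $\beta>2$, and let $L$ be sufficiently large. Under Q, the minimax absolute risk for $q^*$ lies between constant multiples of $n^{-r}(\log n)^{-\beta}$ and $n^{-r}(\log n)^5$. If $\beta>\beta_2$, there is a confidence set of diameter at most $2n^{-r}(\log n)^6$ whose coverage tends uniformly to $1-\alpha$.*

**Proof.** The quantile under $\pi$ is at most $u$ exactly when $\int g_u\,d\pi\le1-\tau$. The difference quotients of $u\mapsto V(g_u)$ lie in $[-L,-1/L]$. Hence $q^*$ is the unique solution of

$$V(g_{q^*})=1-\tau. \tag{10}$$

Split the sample into $\lceil C\log n\rceil$ blocks. At each of $n+1$ equally spaced points of $I$, apply the estimator of Proposition 3 to $1\{Y>u\}$ in every block, and take the median. For large $C$, Markov's and Hoeffding's inequalities show that all the medians have error $O(n^{-r}(\log n)^5)$, with probability at least $1-1/n$. Let $\hat q$ be the grid point whose median is closest to $1-\tau$. The bounds on the difference quotients give the asserted upper bound for $\hat q$.

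For inference, let $\hat V_u$ and $\hat\sigma_u$ be the statistics of Proposition 5 computed from $1\{Y>u\}$. Use

$$\Big\{u\in I:\ |u-\hat q|\le n^{-r}(\log n)^6,\quad|\hat V_u-(1-\tau)|\le z_{1-\alpha/2}\hat\sigma_u\Big\}.$$

At $u=q^*$, the first inequality holds with probability tending to one. The conditional variance $g_u(1-g_u)$ is bounded below on $I$. By (10) and Proposition 5, the second inequality holds with probability tending uniformly to $1-\alpha$.

For the lower bound, start from the binary-outcome families in the appendix. They have $1/5\le g\le3/5$ and $V(g)\to1/2$. Replace each success by a draw from the density $2u$, and each failure by a draw from the density $2(1-u)$. Then

$$g_u=(1-u)^2+2u(1-u)g.$$

These distributions have $q^*\to\tau$ and satisfy Q for large $L$. By (10),

$$V(g)=\frac{1-\tau-(1-q^*)^2}{2q^*(1-q^*)},$$

which is a Lipschitz function of $q^*\in I$. An estimator of $q^*$ therefore yields an estimator of $V(g)$ from the binary data with the same order of error. ∎

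## 6 Conclusion

With continuous multivariate types and a regular optimal matching, the attainable precision for the maximum value has three regimes. Above the threshold $\beta_2<4$, the value can be estimated at the rate for evaluating a known matching, and normal inference is available. Below the threshold, uncertainty about the solution slows every estimator. Under Assumption Q the same exponent governs quantile objectives. The exact logarithmic factors for $\beta\le\beta_2$, adaptation to unknown smoothness and the case of estimated marginals remain open.

## 7 Appendix

### 7.1 Proofs for section 3

**Proposition 1:**

**Proof.** Subtract the prices of $g_0$ and relabel the second population by its optimal map. We may then assume that $g_0(y,y)=0$ and $g_0(x)\le-c|x_1-x_2|^2$. The gradient of $g_0$ vanishes on the diagonal, and

$$B(y)=\nabla_2\nabla_1g_0(y,y)=-\nabla_1^2g_0(y,y)$$

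is smooth and positive definite. Extend $g_0$ smoothly beyond $\Omega^2$, and extend $f=g-g_0$ with comparable $C^\beta$ norm.

For small $\|w\|_\beta$, the implicit function theorem gives a unique small $\xi\in C^{\beta-1}$ satisfying

$$\nabla_1g(y,y+\xi(y))=\nabla w(y).$$

Expand the smooth function $\nabla_1g_0$ in $\xi$. The product and composition inequalities in $C^{\beta-1}$ give

$$\xi=B^{-1}\nabla w+\zeta,\qquad\|\zeta\|_{\beta-1}\lesssim\|f\|_\beta+\|w\|_\beta^2.$$

The map $S=\mathrm{id}+\xi$ has constant Jacobian $1+\mu$ and sends the unit sphere into itself exactly when

$$\begin{aligned}
\operatorname{div}(B^{-1}\nabla w)-\mu&=-\operatorname{div}\zeta-\big[\det(I+D\xi)-1-\operatorname{div}\xi\big]&&\text{in }\Omega,\\
y\cdot B^{-1}\nabla w&=-y\cdot\zeta-|\xi|^2/2&&\text{for }|y|=1.
\end{aligned}$$

The right sides have norms $O(\|f\|_\beta+\|w\|_\beta^2)$ in $C^{\beta-2}$ and $C^{\beta-1}$ respectively. Hold them fixed, and solve the linear Neumann problem for a new mean-zero $w$ and a constant $\mu$. By Schauder's estimates, this operation maps a small closed $C^\beta$ ball into itself when $\epsilon$ is small. The ball is compact in $C^{\beta'}$ for $2<\beta'<\beta$, and the operation is continuous in that topology by interpolation. Schauder's fixed point theorem gives a solution.

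The resulting $S$ is $C^1$-close to the identity, so it is injective. It maps the sphere into itself, hence onto itself, and so it maps $\Omega$ onto $\Omega$. Its constant Jacobian must equal one.

Set $v_1=w$ and $v_2(Sy)=g(y,Sy)-w(y)$. Then $\nabla v_2(Sy)=\nabla_2g(y,Sy)$, so $\|v_2\|_\beta\lesssim1$. Both $H(\cdot,Sy)$ and $-g_0(\cdot,y)$ vanish with their gradients at $y$, and their Hessians are uniformly close. Thus $H(x_1,Sy)\ge\frac c2|x_1-y|^2$. Since $S$ is Lipschitz, (3) follows. ∎

The next lemma records standard elliptic estimates at scale $h$. Write $B(y,t)$ for the intersection of $\Omega$ with the ball of radius $t$ around $y$.

**Lemma 1** *Let $w$ solve (7) with $a\in C^1$. For $2\le p<\infty$,*

$$\|\nabla w\|_{L^p}\lesssim\|a\|_{L^p},\qquad\|\nabla^2w\|_{L^p}\lesssim\|\nabla a\|_{L^p}+h^{-1}\|a\|_{L^p}.$$

*If $a\in C^{1+\gamma}$, then on $B(y,h)$,*

$$|\nabla w|+h|\nabla^2w|+h^{1+\gamma}[\nabla^2w]_\gamma\lesssim\|a\|_0+h\|\nabla a\|_0+h^{1+\gamma}[\nabla a]_\gamma+\Big(h^{-d}\int_{B(y,2h)}|\nabla w|^{2d}\Big)^{1/(2d)}.$$

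**Proof.** Equation (7) is a strongly elliptic system with its natural boundary condition. Its coefficients have uniform ellipticity bounds and a uniform modulus of continuity. The first inequality is the global $W^{1,p}$ estimate for such systems (Dong and Kim (2011)), with the lower-order term controlled by the energy and Poincaré inequalities.

Dilate the domain by $1/h$. By (6), the coefficients and the boundary then have uniformly bounded derivatives. The local estimates of Agmon, Douglis and Nirenberg (1964) apply, since coercivity implies the complementing condition. They bound the $W^{2,p}$ norm of the solution on a unit ball by the $W^{1,p}$ norm of $a$ and the $L^p$ norm of the solution on the doubled ball. Likewise, they bound its $C^{2+\gamma}$ norm by the $C^{1+\gamma}$ norm of $a$ and the supremum of the solution.

Subtract the local mean of the solution. Poincaré's inequality and summation over a cover of bounded overlap give the second assertion. Morrey's inequality gives the third. ∎

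**Proposition 2:**

**Proof.** Write $w=w[\delta]$, $\xi=\xi[\delta]$ and $M=M[\delta]$.

*Step 1: local sizes.* By (5) and (6), the three terms involving $a[\delta]$ in the last inequality of Lemma 1 are $O(\eta)$. Define

$$m(y)=\eta+\Big(h^{-d}\int_{B(y,2h)}|\nabla w|^{2d}\Big)^{1/(2d)}.$$

On $B(y,h)$,

$$|\nabla w|+|\xi|+h|\nabla^2w|+h|\nabla\xi|+h|M|+h^{1+\gamma}[\nabla^2w]_\gamma\lesssim m(y). \tag{11}$$

For every finite $p\ge2d$, Jensen's inequality and Lemma 1 give $\|m\|_{L^p}\lesssim\eta$ and $\|m\|_0\lesssim\eta h^{-d/p}$. Taking $p>d/(\beta-2)$ shows that $\|m\|_0=o(h)$. In particular, $\|\nabla^2w\|_0+\|M\|_0=o(1)$.

*Step 2: reduction to a pointwise problem.* Parametrize a team by $x_1=y$ and $x_j=S_j(y+z_j)$ for $j\ge2$. An allocation is then a joint law under which $y$ and every $y+z_j$ have distribution $\nu$. Put

$$\Gamma_y(z)=-H(x)+\delta(x)-\delta(Ty)-\sum_{j\ge2}\big[w_j(y+z_j)-w_j(y)\big].$$

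The last sum has mean zero under every allocation. Therefore

$$V(g)-V(\hat g)-\Lambda_1(\delta)=\max_\pi\int\Gamma_y(z)\,d\pi. \tag{12}$$

By (3), the Lipschitz bounds on $S_j$ and $S_j^{-1}$, and the smallness of $\nabla^2\delta$ and $\nabla^2w$,

$$\Gamma_y(z)\le Cm(y)|z|-c|z|^2.$$

Since $\Gamma_y(0)=0$, the supremum of $\Gamma_y$ is attained where $|z|\lesssim m(y)$.

*Step 3: Taylor expansion.* Suppose $|z|\lesssim m(y)$, so that each $y+z_j$ lies in $B(y,h)$. Use $\partial H(Ty)=0$, (11), and

$$S_j(y+z_j)-S_jy=DS_j(y)z_j+O(|z|^{1+\gamma}).$$

This gives

$$\Gamma_y(z)=Q_y(z)+O\big(m^{2+\gamma}+m^{3+\gamma}/h^{1+\gamma}\big), \tag{13}$$

where, with coefficients evaluated at $y$,

$$Q_y(z)=\big(DS'\partial\delta(Ty)-\nabla w\big)\cdot z-\tfrac12z'(A-M)z.$$

The quadratic $Q_y$ is uniformly concave and has a bounded Hessian. Its gradient at $\xi(y)$ is

$$(DS-J)'\partial\delta(Ty)+(A_0-A)\xi+M\xi=O(m^2/h).$$

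Consequently

$$\sup_zQ_y(z)=Q_y(\xi)+O(m^4/h^2),\qquad Q_y(z)=Q_y(\xi)+O(m^4/h^2)\ \text{ if }|z-\xi|\lesssim m^2/h. \tag{14}$$

*Step 4: matching bounds.* For an upper bound on (12), use $\int\sup_z\Gamma_y(z)\,d\nu$, then (13) and the first part of (14).

For a lower bound, let $\Phi_j$ be the time-one flow of $\xi_j$. The field is $C^1$, divergence free and tangent to the boundary, so $\Phi_j$ preserves $\Omega$ and $\nu$. Thus $z_j=\Phi_j(y)-y$ defines an allocation. By (11), it satisfies $|z|\lesssim m(y)$ and $|z-\xi(y)|\lesssim m(y)^2/h$. So (13) and the second part of (14) apply.

Integrate the errors, using $\|m\|_{L^4}\lesssim\eta$ and $\eta\le h^{1+\gamma}$. Both bounds equal

$$\int Q_y(\xi(y))\,d\nu+O(\eta^{2+\gamma}+\eta^4/h^2).$$

By (7), $\int\nabla w\cdot\xi\,d\nu=0$. The displayed integral is therefore $\Lambda_2(\delta,\delta)+\Lambda_3(\delta,\delta,\delta)$. ∎

### 7.2 Proof of Proposition 4

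Put $t=d/(2\beta+kd)$, so that $0<t<1/2$. Then

$$e_1=\frac\beta{1-t},\qquad e_2=\frac{4(\beta-1)}{2-t},\qquad e_3=\beta(\beta-1).$$

Let $l_1=l_2=1$ and $l_3=2$. These count the derivatives taken of each argument of $\Lambda_2$ and $\Lambda_3$.

**Lemma 2** *Let $q\in\{2,3\}$, $x\in[1,\infty)^q$ and $\sum_i(x_i-1)\ge t\max_ix_i$. Then $\sum_i(\beta-l_i)x_i\ge e_*$. Also, $\eta^{2+\gamma}+\eta^4/h^2\lesssim h^{e_*}$.*

**Proof.** The weights $\beta-l_i$ are nonincreasing, so we may assume that $x$ is nondecreasing. Write $x=\mathbf 1+\sum_i\lambda_i\mathbf 1_i$, where $\lambda_i\ge0$ and $\mathbf 1_i$ indicates the last $i$ coordinates. The constraint becomes $\sum_i(i-t)\lambda_i\ge t$. The minimum thus occurs at a point whose last $i$ coordinates equal $i/(i-t)$ and whose other coordinates equal one.

For $q=2$, the two values are $(\beta-1)(2-t)/(1-t)$ and $e_2$. The first is at least $e_2$ because $(2-t)^2\ge4(1-t)$.

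For $q=3$, the three values are

$$\Big(1-\frac2\beta\Big)e_1+\frac2\beta e_3,\qquad\frac{e_3}\beta+\Big(1-\frac1{2\beta-2}\Big)e_2,\qquad\frac{3(3\beta-4)}{3-t}.$$

The first appears in the definition of $e_*$. The second is at least $\min\{e_2,e_3\}$, since its weights sum to at least one. With $u=\beta-2$, the third is at least $e_2$ if $u(6-5t)\ge2t$. Otherwise $u<4t/7<2/7$. In that case $3u^2\le t(u^2+3u+2)$, which says that the third value is at least $e_3$.

It remains to check the remainder. The exponent of $h$ in $\eta^{2+\gamma}$ is $e_3$ when $\beta\le8/3$, and is $\frac83(\beta-1)>e_2$ otherwise. The exponent in $\eta^4/h^2$ is $4\beta-6$. For $\beta\le3$ it equals $e_3+(\beta-2)(3-\beta)\ge e_3$. For $\beta\ge3$ it is at least $3(\beta-1)>e_2$. ∎

**Proposition 4:**

**Proof.** By Proposition 2 and Lemma 2, it suffices to bound $\hat\Lambda_q-\Lambda_q(\delta,\dots,\delta)$ for $q=2,3$. All expectations are conditional on the pilot. Define

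$$|f|_{1,p}=\|\nabla f\circ T\|_{L^p},\qquad|f|_{2,p}=\|\nabla^2f\circ T\|_{L^p}+h^{-1}|f|_{1,p}.$$

Each $\Lambda_q$ is the integral of a product of $q$ vector or matrix factors $F_i[f_i]$, each linear in its argument. Lemma 1 and (6) give

$$\|F_i[f]\|_{L^p}\lesssim|f|_{l_i,p},\qquad p=2,4. \tag{15}$$

*Step 1: omitted terms.* By (4) and (5), $\|\nabla^l\delta_s\|_0\lesssim b_s^{\beta-l}$ for $l\le2$, and $\sum_s\delta_s$ converges to $\delta$ in $C^2$. Thus

$$|\Lambda_q(\delta_{s_1},\dots,\delta_{s_q})|\lesssim B_{\mathbf s}:=\prod_ib_{s_i}^{\beta-l_i}.$$

Write $b_{s_i}=h^{x_i}$. Then $\mathbf s\in I_q$ exactly when $\sum_i(x_i-1)\le t\max_ix_i$. For every omitted tuple, Lemma 2 gives

$$B_{\mathbf s}\le\min\big\{h^{e_*},\,2^{-(\beta-2)\sum_is_i}\big\}.$$

The omitted terms therefore sum to $O(h^{e_*}(\log n)^3)$.

*Step 2: one linear functional.* Suppose $\ell$ is linear and $|\ell(f)|\le C_\ell|f|_{l,2}$, where $l\in\{1,2\}$. I claim that

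$$E\,\ell(\hat\delta_s-\delta_s)^2\lesssim C_\ell^2\big(\rho_sb_s^{d/2}b_s^{\beta-l}\big)^2. \tag{16}$$

First take $\ell(f)=\int\psi\cdot(\nabla^lf\circ T)\,d\nu$. For fixed $x$, the kernel $\kappa_s(Ty,x)$ vanishes outside a set of $y$ of measure $O(b_s^d)$. Cauchy–Schwarz and Fubini give

$$\int\ell(\kappa_s(\cdot,x))^2\,d\nu^{\otimes k}(x)\lesssim b_s^{d-kd-2l}\|\psi\|_{L^2}^2.$$

The residual $Y-\hat g(X)$ is bounded, and $n^{-1/2}b_s^{-kd/2}\le\rho_sb_s^\beta$. This proves (16) for such $\ell$. By Hahn–Banach and Riesz representation, a general $\ell$ is a sum of such functionals of orders $l'\le l$, with $\|\psi\|_{L^2}\lesssim C_\ell h^{l'-l}$. Since $b_s\le h$, the claim follows.

*Step 3: the other factors.* The pointwise variance bound for a kernel average gives

$$\sup_xE|\nabla^l\hat\delta_s(x)|^2\lesssim(\rho_sb_s^{\beta-l})^2.$$

I now use the Marcinkiewicz–Zygmund extension argument. Let $Z$ be a centered Gaussian random function with $EZ(x)Z(x')=E\hat\delta_s(x)\hat\delta_s(x')$. Linearity gives $E|F_i[\hat\delta_s]|^2=E|F_i[Z]|^2$ pointwise. Jensen's inequality, (15) and the equivalence of Gaussian moments yield

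$$\big\|(E|F_i[\hat\delta_s]|^2)^{1/2}\big\|_{L^4}\le\big(E\|F_i[Z]\|_{L^4}^4\big)^{1/4}\lesssim\rho_sb_s^{\beta-l_i}. \tag{17}$$

For the deterministic function $\delta_s$, the bound holds without $\rho_s$. If two factors are independent, Fubini and Cauchy–Schwarz bound the root mean square of the $L^2$ norm of their product by the product of these bounds.

*Step 4: retained terms.* Fix $\mathbf s\in I_q$, and order the arguments from the finest scale to the coarsest. Telescope

$$\Lambda_q(\hat\delta^{(1)}_{s_1},\dots,\hat\delta^{(q)}_{s_q})-\Lambda_q(\delta_{s_1},\dots,\delta_{s_q})$$

in this order. Each resulting term has an estimation error in one argument, true functions in the earlier arguments, and estimates in the later ones. Condition on the other samples and apply (16). The constant $C_\ell$ is of the order of the $L^2$ norm of the product of the other factors, which Step 3 controls.

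Now $\rho_s\ge1$, and $\rho_sb_s^{d/2}$ increases with $s$. Every term therefore has root mean square at most a constant times

$$B_{\mathbf s}\,\rho_{s_1}\cdots\rho_{s_q}\big(\min_ib_{s_i}\big)^{d/2}=h^{\phi(x)},$$

where

$$\phi(x)=\sum_i(\beta-l_i)x_i-\Big(\beta+\frac{kd}2\Big)\sum_i(x_i-1)+\frac d2\max_ix_i.$$

Raise a largest coordinate of $x$ until $\sum_i(x_i-1)=t\max_ix_i$. This decreases $\phi$. At the resulting point, $\phi=\sum_i(\beta-l_i)x_i\ge e_*$ by Lemma 2. Each retained tuple thus contributes $O(h^{e_*})$. Membership in $I_q$ forces $\max_is_i\lesssim\log n$, so there are $O((\log n)^3)$ such tuples. ∎

### 7.3 Lower bounds in Proposition 3

All outcomes in this section are binary, with

$$g=\frac12+\frac G{8k},\qquad G(x)=-\frac12\sum_{j\ge2}|x_j-x_1|^2+P(x).$$

The perturbations satisfy $\|P\|_\beta\lesssim\epsilon$ for a small constant $\epsilon$. Hence $1/5\le g\le3/5$, and $V(g)=\frac12+V(G)/(8k)$.

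I use the method of two priors (Tsybakov (2009), section 2.7.4). Suppose two mixture distributions of the sample are within $1/2$ in total variation. Suppose also that there are two sets of values, a distance $\Delta_0$ apart, such that each prior puts probability at least $0.9$ on its own set. Then the minimax risk is at least a constant times $\Delta_0$.

For $k=2$, every $G$ below satisfies $G(x_1,x_2)=G(-x_2,-x_1)$. Replacing it by $G(-x_1,x_2)$ gives a symmetric function with the same value, the same regularity and an equivalent experiment. This proves the assertion about symmetric $g$.

Fix a smooth radial function $\varphi$ with values in $[0,1]$, equal to one for $|x|\le1/4$ and to zero for $|x|\ge1/2$.

**The bound $n^{-r_1}$.** Compare $P=0$ with

$$P(x)=\epsilon b^\beta\prod_{j\ge2}\varphi\big((x_j-x_1)/b\big),\qquad b=n^{-1/(2\beta+(k-1)d)}.$$

For this $G$, Assumption R holds with identity maps, $v_1=\epsilon b^\beta$ and all other prices zero. Thus $V(G)=\epsilon n^{-r_1}$. The Kullback–Leibler divergence between the two samples is $O(n\epsilon^2b^{2\beta+(k-1)d})=O(\epsilon^2)$. Hence $R_n\gtrsim n^{-r_1}$.

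**A family with explicit solutions.** Place a number of order $b^{-d}$ of disjoint balls of radius $b$ inside $\Omega$, with their centers in distinct pairs $\{c,-c\}$. In the ball around $c$, use cylindrical coordinates

$$x-c=(\varrho\cos\vartheta,\ \varrho\sin\vartheta,\ z),\qquad z\in\mathbb R^{d-2}.$$

Fix a nonzero smooth function $\chi$ on $\mathbb R^d$ that depends only on $(\varrho,|z|)$ and is supported where $|x|\le1/4$ and $\varrho\ge1/8$. Put $\varphi_c(x)=\varphi((x-c)/b)$ and $\chi_c(x)=\chi((x-c)/b)$. Let $\psi$ be a smooth, odd, $2\pi$-periodic function equal to $\tan$ on $[-\pi/4,\pi/4]$.

When all members of a team lie in the ball around $c$, put $\Delta=\vartheta_2-\vartheta_1$ and

$$P(x)=\Big[\theta_c\varphi_c(x_1)\varphi_c(x_2)\varrho_1\varrho_2\sin\Delta+\lambda\chi_c(x_1)\chi_c(x_2)\cos(\omega\psi(\Delta))\Big]\prod_{j\ge3}\varphi\Big(\frac{x_j-c}{2b}\Big).$$

Set $P=0$ elsewhere. Always take $\theta_{-c}=-\theta_c$, which gives the stated symmetry when $k=2$.

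**Lemma 3** *Suppose $|\theta_c|\le\epsilon b^{\beta-2}$, $\omega\ge1$ and $0\le\lambda\le\epsilon(b/\omega)^\beta$. Suppose also that either $\lambda=0$ or $\omega\theta_c\in\pi\mathbb Z$ for every $c$. For small $\epsilon$, we have $\|P\|_\beta\lesssim\epsilon$, $g\in\mathcal G(\beta,L_0)$, and*

$$V(G)=\sum_c\Big[b^{d+2}\Psi(\theta_c)+\lambda b^d\cos(\omega\theta_c)\int\chi^2d\nu\Big],\qquad\Psi(\theta)=\int\varrho^2\big(\sqrt{1+\theta^2\varphi^4}-1\big)\,d\nu. \tag{18}$$

**Proof.** The expression $\varrho_1\varrho_2\sin\Delta$ is a polynomial in Cartesian coordinates, and $\chi$ vanishes near the axis. So $P$ is smooth. Rescaling gives

$$\|P\|_\beta\lesssim\max_c|\theta_c|b^{2-\beta}+\lambda(\omega/b)^\beta\lesssim\epsilon.$$

In the ball around $c$, let $S_2$ increase $\vartheta$ by $\alpha=\arctan(\theta_c\varphi_c^2)$. Let it be the identity outside the balls, and let $S_j$ be the identity for $j\ge3$. Since $\alpha$ depends only on $(\varrho,z)$, the map $S_2$ is a $\nu$-preserving diffeomorphism. Set $v_j=0$ for $j\ge3$, and

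$$v_1=v_2=v:=\tfrac12G\circ T=\tfrac12\varrho^2\big(\sqrt{1+\theta_c^2\varphi_c^4}-1\big)+\tfrac12\lambda\chi_c^2\cos(\omega\theta_c),$$

with $v=0$ outside the balls. Here I used $\psi(\alpha)=\theta_c$ on the support of $\chi_c$. Rescaling gives $\|S_2-\mathrm{id}\|_{\beta-1}+\|v\|_\beta\lesssim\epsilon$. Since $v\circ S_2=v$, we have $H\circ T=0$.

Next I show that $\partial H\circ T=0$. This is immediate outside the supports of the $\varphi_c$. On those supports, the cutoffs for members $j\ge3$ equal one and have zero gradient along $T$. So only the derivative in $x_2$ needs checking. With $p_j=(\varrho_j,z_j)$, the relevant part of $G$ is

$$F(p_1,p_2,\Delta)=-\tfrac12(\varrho_1^2+\varrho_2^2+|z_1-z_2|^2)+\varrho_1\varrho_2\big(\cos\Delta+\theta_c\varphi_c(p_1)\varphi_c(p_2)\sin\Delta\big)+\lambda\chi_c(p_1)\chi_c(p_2)\cos(\omega\psi(\Delta)).$$

Its $\Delta$-derivative vanishes at $(p,p,\alpha(p))$, because $\tan\alpha=\theta_c\varphi_c^2$ and $\lambda\sin(\omega\theta_c)=0$. It is symmetric in $p_1$ and $p_2$. Differentiating $v(p)=\frac12F(p,p,\alpha(p))$ therefore gives $\nabla_pv=\nabla_{p_2}F$ at that point. This proves $\partial H\circ T=0$ off the axis, and by continuity on it.

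For small $\epsilon$, $\partial^2H\ge\frac12I$ throughout the convex set $\Omega^k$. Hence $H(x)\ge\frac14\sum_{j\ge2}|x_j-S_jx_1|^2$. Assumption R follows, and $V(G)=2\int v\,d\nu$ is (18). ∎

For fixed $\lambda$ and $\omega$, the one-observation likelihood is affine in the parameter of each pair $\{c,-c\}$. Relative to $\theta_c=0$, with the other parameters fixed, it has the form $1+\theta_c\sigma_c$. The score $\sigma_c$ has mean zero, is $O(b^2)$, and is supported on an event of probability $O(b^{kd})$. Thus

$$\iota_c:=E\sigma_c^2\lesssim b^{kd+4}. \tag{19}$$

Scores of different pairs have disjoint supports.

**The bound $n^{-r_2}$.** Take $\lambda=0$ and $b=n^{-2/(4\beta+(2k-1)d)}$. Compare $P=0$ with the prior under which $\theta_c=\pm\epsilon b^{\beta-2}$, with independent fair signs across pairs. Since $\Psi(\theta)\asymp\theta^2$, every alternative has $V(G)\asymp b^{2\beta-2}=n^{-r_2}$.

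Let $\tilde\theta$ be an independent copy of $\theta$. With sums taken over pairs, the second moment of the mixture likelihood ratio is

$$E\Big(1+\sum\theta_c\tilde\theta_c\iota_c\Big)^n\le\exp\Big(\tfrac12n^2\epsilon^4b^{4\beta-8}\sum\iota_c^2\Big)\le\exp(C\epsilon^4).$$

The total variation distance is small for small $\epsilon$. Hence $R_n\gtrsim n^{-r_2}$.

**The bound $n^{-r_3}(\log n)^{-\beta}$.** This is needed only when $r_3\le r_1$, which I now assume. Put

$$b=n^{-1/(2\beta+kd)},\quad K=\lceil\log n\rceil,\quad\bar\theta=\epsilon b^{\beta-2},\quad\omega=\pi K/\bar\theta,\quad\lambda=\epsilon(b/\omega)^\beta.$$

Then $\lambda\asymp n^{-r_3}(\log n)^{-\beta}$. Independently across pairs, let $\theta_c=\pi Z_c/\omega$. Under the first prior, $Z_c$ is Binomial$(K,1/2)$ conditioned to be even. Under the second, it is conditioned to be odd. Lemma 3 applies under both. Their moments agree below order $K$, because

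$$\sum_{i=0}^K(-1)^i\binom Ki\,i^m=0\qquad(0\le m<K).$$

Change the prior for one pair at a time, conditioning on the parameters of the other pairs. The sample likelihood ratio relative to $\theta_c=0$ is

$$\prod_{i=1}^n\big(1+\theta_c\sigma_c(Y_i,X_i)\big)=\sum_m\theta_c^m\,\mathcal E_m,$$

where $\mathcal E_m$ is the $m$th elementary symmetric polynomial in the scores. These polynomials are orthogonal, with $E\mathcal E_m^2=\binom nm\iota_c^m$. By (19), $n\iota_c\bar\theta^2\le1$ for small $\epsilon$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most $4\sum_{m\ge K}1/m!$. Summing over pairs, the total variation distance between the full mixtures is $O(b^{-d}/\sqrt{K!})=o(1)$.

It remains to separate the values in (18). The cosine equals $1$ in every ball under the first prior and $-1$ in every ball under the second. The terms containing it thus differ by a deterministic amount of order $\lambda$.

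The power series of $\Psi$ has bounded coefficients. By moment matching, the prior means of $\sum_cb^{d+2}\Psi(\theta_c)$ differ by $O(\bar\theta^K)=o(\lambda)$. Under either prior, the standard deviation of this sum is $O(b^{2\beta-2+d/2})$. This is also $o(\lambda)$, because $\lambda\asymp b^{e_3}K^{-\beta}$ and

$$e_3\le e_1=\beta+\frac{\beta d}{2\beta+(k-1)d}<2\beta-2+\frac d2.$$

The two priors therefore concentrate on sets of values separated by a constant times $\lambda$. Hence $R_n\gtrsim n^{-r_3}(\log n)^{-\beta}$, which completes the proof of Proposition 3. ∎
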